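# The price of momentum in Adam-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** AMSGrad is known to have sublinear regret with a constant momentum parameter $\beta_1$, but both terms of the known bound grow at least like $1/(1-\beta_1)$. We prove a data-dependent bound in which this factor multiplies only the temporal variation of the losses and a term bounded independently of the horizon $T$. For i.i.d. or randomly ordered losses, the leading terms therefore have the coefficients of a method without momentum. For arbitrary losses, we remove the factor $\sqrt{1+\log T}$ and the condition $\beta_1^2<\beta_2$. A matching lower bound shows that the dependence on the variation is sharp. For i.i.d. losses on a cube, we also find the exact range of momentum that preserves $\mathcal O(\sqrt T)$ regret: $1-\beta_1=\Omega(T^{-9/17})$.

## 1 Introduction

Adam (Kingma & Ba, 2015) and its convergent variant AMSGrad (Reddi et al., 2018) move along an exponential average of past gradients. The averaging parameter $\beta_1$ is usually close to one.

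Alacaoglu et al. (2020, Theorem 1) gave a regret guarantee for this choice. If $\gamma=\beta_1^2/\beta_2<1$, then AMSGrad satisfies

$$
R(T)\le \frac{A_T}{1-\beta_1}+\frac{\sqrt{1+\log T}}{\sqrt{(1-\beta_2)(1-\gamma)}}\,\alpha\mathcal G_T, \tag{1}
$$

where

$$
A_T=\frac{D^2\sqrt T}{2\alpha}\sum_{i=1}^d\hat v_{T,i}^{1/2},\qquad \mathcal G_T=\sum_{i=1}^d\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}.
$$

For the default values $(\beta_1,\beta_2)=(0.9,0.999)$, the two coefficients in (1) are $10$ and about $73\sqrt{1+\log T}$. They are the same for adversarial losses and for samples from a fixed data set. We show that, for the unmodified algorithm, both coefficients can be replaced by $1$. The price is an additive term that measures how much the losses change.

**Contributions.** Under the problem assumptions of (1), and for all $\beta_1,\beta_2\in[0,1)$, we prove

$$
R(T)\le A_T+\alpha\mathcal G_T+\frac{\beta_1}{1-\beta_1}V_T+\mathcal O(1).
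$$

Here $V_T$ is the variation of the losses, and the last term is explicit and independent of $T$. For i.i.d. or randomly ordered losses, the bound holds in expectation without $V_T$. A companion bound for arbitrary losses removes the logarithm from (1) and keeps its data dependence, as asked by Alacaoglu et al. (2020, Section 3.3). The argument also covers AdamNC and Sadam.

We then determine the worst-case regret of AMSGrad on a cube, up to constants depending only on $\beta_2$, both under a variation budget and for i.i.d. losses.

### 1.1 Problem setup

In round $t$ the learner chooses $x_t\in\mathcal X$ and then observes $g_t\in\partial f_t(x_t)$. Its regret is

$$
R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$

> **Assumption 1.**
> - The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with $\ell_\infty$-diameter $D$.
> - Each $f_t:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.
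> - The observed subgradients satisfy $\|g_t\|_\infty\le G$.

With $\operatorname{osc}\varphi=\sup_{\mathcal X}\varphi-\inf_{\mathcal X}\varphi$, define

$$
V_T=\sum_{t=1}^{T-1}\operatorname{osc}(f_{t+1}-f_t),\qquad L_T=\sum_{t=2}^T\langle g_t,x_{t-1}-x_t\rangle .
$$

The first is a version of the variation of Besbes et al. (2015) that ignores additive constants. The second can be computed during the run and may be negative.

### 1.2 Preliminaries

Arithmetic and inequalities on vectors are coordinatewise, $\|x\|_h^2=\sum_ih_ix_i^2$, and $0/0=0$. We abbreviate

$$
\beta=\beta_1,\qquad n=\frac1{1-\beta},\qquad \tau=\frac{\beta}{1-\beta},\qquad \rho=\frac1{\sqrt{1-\beta_2}}.
$$

Let $S_t=\sum_{j\le t}g_j^2$ and $M_t=\max_{j\le t}|g_j|$, with $S_0=M_0=0$. Put $\mathcal M_T=\|M_T\|_1\le dG$.

All three algorithms have the form

$$
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=\arg\min_{y\in\mathcal X}\|y-x_t+m_t/h_t\|_{h_t}^2, \tag{2}
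$$

with $m_0=0$ and weights $0<h_1\le h_2\le\cdots$. We set $h_0=0$, $\delta_t=x_t-x_{t+1}$ and $A_T=\frac12D^2\|h_T\|_1$. The optimality condition of the projection is

$$
\langle m_t-h_t\delta_t,\;x_{t+1}-y\rangle\le0\qquad\text{for all }y\in\mathcal X. \tag{3}
$$

## 2 Related work

### 2.1 Convex world

Reddi et al. (2018) and Wang et al. (2020) proved regret bounds with decaying momentum. Alacaoglu et al. (2020) extended them to constant momentum. To our knowledge, (1) is the best published bound with its data dependence, and Heilman & Mohanty (2026) still cite that work, with the condition $\beta_1<\sqrt{\beta_2}$, for the regret of AMSGrad. Logarithm-free bounds with weaker data dependence appear in both Reddi et al. (2018) and Alacaoglu et al. (2020).

For a fixed objective, analyses of the heavy-ball method telescope the differences $f(x_{t-1})-f(x_t)$ (E. Ghadimi et al., 2015; Yang et al., 2016). We use this idea as well. The closest work is that of Tao et al. (2021), who allow projections and adaptive steps with $\beta_{2t}\to1$. Their momentum is the realized displacement $x_t-x_{t-1}$. In (2), by contrast, $m_t$ also retains the components that the projection has blocked, so the two methods differ when a constraint is active.

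Sahu et al. (2026) show that momentum amplifies drift when SGD tracks the minimizers of smooth, strongly convex losses. Our results give a related conclusion for static regret, with nonsmooth losses, constraints and adaptive steps.

### 2.2 Nonconvex world

The potential that we use is the regularized gap function of Fukushima (1992). S. Ghadimi et al. (2020) and Ruszczyński (2020) used it in Lyapunov functions for projected methods with averaged gradients. Mai & Johansson (2020) analyzed a projected heavy-ball method on weakly convex problems. These works prove stationarity in a fixed metric and do not give regret bounds.

## 3 Main results

### 3.1 Dissection of the existing analysis

Since $g_t=m_t+\tau(m_t-m_{t-1})$, summation by parts gives

$$
\sum_{t=1}^T\langle g_t,x_t-x\rangle=\sum_{t=1}^T\langle m_t,x_t-x\rangle+\tau\sum_{t=1}^T\langle m_t,\delta_t\rangle+\tau\langle m_T,x_{T+1}-x\rangle. \tag{4}
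$$

This is the decomposition of Alacaoglu et al. (2020, Lemma 1), summed over $t$. They bound $\langle m_t,\delta_t\rangle$ by $\|m_t\|_{1/h_t}^2$, and then bound $m_t$ through the magnitudes of the gradients.

Both steps can be wasteful. At a minimizer on the boundary, $m_t$ may stay large although $\delta_t=0$. Near an interior minimizer, large gradients may cancel inside $m_t$. We need a quantity that is small in both cases.

### 3.2 A key lemma

Define

$$
e_t=2\langle m_t,\delta_t\rangle-\|\delta_t\|_{h_t}^2.
$$

Condition (3) with $y=x_t$ and Young's inequality give

$$
\|\delta_t\|_{h_t}^2\le\langle m_t,\delta_t\rangle\le e_t\le\|m_t\|_{1/h_t}^2. \tag{5}
$$

To handle changes of the metric, we borrow the clipping device of Cutkosky (2019), in the analysis only. Let $\tilde g_t$ be $g_t$ clipped coordinatewise to $[-M_{t-1},M_{t-1}]$, and put

$$
Q_t=\sum_{i=1}^d\left(\frac{M_{t,i}^2-M_{t-1,i}^2}{h_{t,i}}+\frac{\tilde g_{t,i}^2}{h_{t-1,i}}\right).
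$$

**Lemma 1.** *For the iteration (2), $e_1\le(1-\beta)^2Q_1$. If $t\ge2$, $r\in(0,1]$ and $rh_t\ge h_{t-1}$, then*

$$
\frac{e_t}r\le\beta^2e_{t-1}+2\beta(1-\beta)\Big(\langle g_t,\delta_{t-1}\rangle+\langle M_t-M_{t-1},|\delta_{t-1}|\rangle\Big)+\frac{(1-\beta)^2}rQ_t .
$$

Thus $e_t$ contracts by $\beta^2$, while squared gradients enter with the weight $(1-\beta)^2$. After summation, this weight cancels the factor $\tau$ in (4).

**Lemma 2.** *Let Assumption 1 hold, let $x\in\mathcal X$, and put $A_T(x)=\frac12\sum_{t\le T}\|x_t-x\|^2_{h_t-h_{t-1}}\le A_T$. Then*

$$
\sum_{t=1}^T\langle g_t,x_t-x\rangle\le A_T(x)+\Big(\tau+\frac12\Big)\sum_{t=1}^Te_t+\tau\min\Big\{D\mathcal M_T,\sqrt{2A_Te_T}\Big\}, \tag{6}
$$

$$
\sum_{t=1}^T\langle g_t,x_t-x\rangle\le A_T(x)+\frac12\sum_{t=1}^TQ_t+\tau(L_T+2D\mathcal M_T). \tag{7}
$$

*Moreover, $L_T\le V_T+D\mathcal M_T$.*

### 3.3 AMSGrad

AMSGrad is the iteration (2) with $v_0=0$, $\hat v_0=\varepsilon\mathbf 1$ and

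$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max\{\hat v_{t-1},v_t\},\qquad h_t=\frac{\sqrt{t\hat v_t}}\alpha .
$$

**Theorem 1.** *Let Assumption 1 hold, let $\beta_1,\beta_2\in[0,1)$, and let $\alpha,\varepsilon>0$. Put $\chi=\rho(1+\log(2\rho))$ and $\kappa=\sqrt{n(n+\rho^2-1)}$. Then AMSGrad satisfies*

$$
R(T)\le A_T+\alpha\mathcal G_T+\alpha\chi\mathcal M_T+\tau(L_T+2D\mathcal M_T), \tag{8}
$$

*where $L_T\le V_T+D\mathcal M_T$. It also satisfies*

$$
R(T)\le A_T+(1+\beta_1)\kappa\,\alpha\mathcal G_T+\tau\min\{D\mathcal M_T,A_T/2\}. \tag{9}
$$

*Proof sketch.* The running maximum ensures $S_t\le(t+\rho^2-1)\hat v_t$. Hence the step sizes are at most $\sqrt{1+(\rho^2-1)/t}$ times those of AdaGrad (Duchi et al., 2011). This bounds $\sum Q_t$ and $\sum\|m_t\|^2_{1/h_t}$ without a factor $\log T$. We insert the first bound in (7) and the second in (4). Full proofs of all statements are in the appendix. ∎

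**Remark 1.** If $\gamma<1$, the inequality $(1-a)(1-b)\le(1-\sqrt{ab})^2$ gives

$$
\kappa^2(1-\beta_2)(1-\gamma)=\frac{(1-\beta\beta_2)(1-\beta^2/\beta_2)}{(1-\beta)^2}\le\Big(\frac{1-\beta^{3/2}}{1-\beta}\Big)^2\le\frac94 .
$$

Also $1+\tau/2\le n$. So, on every loss sequence, (9) implies (1) with $\sqrt{1+\log T}$ replaced by $3$.

### 3.4 AdamNC

AdamNC (Reddi et al., 2018) is the iteration (2) with $h_t=\sqrt{S_t+\varepsilon\mathbf 1}/\alpha$.

**Theorem 2.** *Under Assumption 1, for $\beta_1\in[0,1)$ and $\alpha,\varepsilon>0$, AdamNC satisfies*

$$
R(T)\le A_T+\alpha\mathcal G_T+\alpha\mathcal M_T+\tau(L_T+2D\mathcal M_T).
$$

For comparison, the bound of Alacaoglu et al. (2020, Theorem 2) is $n(A_T+2\alpha\mathcal G_T)$.

### 3.5 Sadam

Sadam (Wang et al., 2020) is the iteration (2) with $h_t=(S_t+\varepsilon\mathbf 1)/\alpha$.

**Theorem 3.** *Let Assumption 1 hold with $\mu$-strongly convex losses. For $\beta_1\in[0,1)$, $\varepsilon>0$ and $\alpha\ge G^2/\mu$, Sadam satisfies*

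$$
R(T)\le\frac\alpha2\sum_{i=1}^d\log\Big(1+\frac{S_{T,i}}\varepsilon\Big)+\frac{\alpha d}2\log\Big(1+\frac{G^2}\varepsilon\Big)+\frac{\varepsilon dD^2}{2\alpha}+\tau(L_T+2D\mathcal M_T).
$$

The first sum has the coefficient $\alpha/2$, compared with $n\alpha$ in Alacaoglu et al. (2020, Theorem 3).

## 4 Extensions

We first show that sampling noise does not count as variation. We then prove matching lower bounds.

### 4.1 Random losses

> **Assumption 2.**
> - Assumption 1 holds, and $x_1$ is deterministic.
> - The losses are random and $G$-Lipschitz with respect to $\|\cdot\|_1$.
> - Each $g_t$ is measurable with respect to $\mathcal F_t=\sigma(f_1,\dots,f_t)$.

After subtracting constants so that $f_t(x_1)=0$, define

$$
\bar V_T=\sum_{t=1}^{T-1}\mathbb E\operatorname{osc}\mathbb E[f_{t+1}-f_t\mid\mathcal F_{t-1}].
$$

For deterministic losses, $\bar V_T=V_T$.

**Corollary 1.** *Under Assumption 2, all three algorithms satisfy $\mathbb EL_T\le\bar V_T+dGD$. In particular, for AMSGrad,*

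$$
\mathbb ER(T)\le\mathbb E[A_T+\alpha\mathcal G_T]+\alpha\chi dG+\tau(\bar V_T+3dGD).
$$

*If the losses are exchangeable, then $\bar V_T=0$.*

Exchangeability covers i.i.d. losses and any fixed list of losses presented in uniformly random order.

### 4.2 Tightness under a variation budget

In the rest of this section, $\mathcal X=[0,D]^d$, $0<\varepsilon\le G^2$ and $n\le T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\beta_2$.

Let $R^*(\alpha,V)$ be the supremum of $\mathbb ER(T)$ for AMSGrad over all initial points and all losses that satisfy Assumption 2 and $\bar V_T\le V$.

**Theorem 4.** *Let $V\ge dGD$. For every $0<\alpha\le D$,*

$$
R^*(\alpha,V)\asymp\Psi(\alpha):=\min\Big\{dGDT,\ \frac{dGD^2\sqrt T}\alpha+n\min\{V,\alpha dG\sqrt T\}\Big\}.
$$

*With the best step size,*

$$
\inf_{\alpha>0}R^*(\alpha,V)\asymp\min\left\{dGD\sqrt T+\frac V{1-\beta_1},\ dGD\sqrt{\frac T{1-\beta_1}}\right\}.
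$$

*Proof sketch.* The upper bounds are Corollary 1 and (9). For the main lower bound, we prescribe a sinusoidal trajectory and solve for quadratic losses that produce it. At resonance, a small periodic change of the losses sustains the oscillation, and each unit of variation causes regret of order $n$. ∎

### 4.3 The momentum threshold for i.i.d. losses

Theorem 4 shows that a budget $V=dGD$ permits $\mathcal O(\sqrt T)$ regret exactly when $n=\mathcal O(\sqrt T)$. For i.i.d. losses the range is larger.

**Theorem 5.** *For AMSGrad with $\alpha=D$, the supremum over initial points and i.i.d. losses satisfying Assumption 2 is*

$$
\sup\mathbb ER(T)\asymp dGD\Big(\sqrt T+(1-\beta_1)^{-17/18}\Big).
$$

*It is $\mathcal O(dGD\sqrt T)$ if and only if $1-\beta_1=\Omega(T^{-9/17})$.*

*Proof sketch.* View $\tau e_t/2$ as kinetic energy and the suboptimality as potential energy. The iterates need about $t_0=n^{2/3}$ rounds to cross the domain. Until round $n$, the main damping comes from the decreasing step size, which removes a fraction $1/(2t)$ of the kinetic energy per round. As in the virial theorem of mechanics, (4) shows that on average at least a third of the energy is kinetic, with equality for the absolute loss. The energy thus decays like $(t_0/t)^{1/6}$, and its sum up to round $n$ is of order $n^{17/18}$. ∎

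We do not claim matching bounds for budgets $0<V<dGD$ or for a fixed $\alpha>D$.

## A Proofs

**Proof of Lemma 1.** The claim for $t=1$ follows from (5). Let $t\ge2$. Condition (3) at time $t-1$, with $y=x_{t+1}$, gives

$$
\langle m_{t-1},\delta_t\rangle\le\langle h_{t-1}\delta_{t-1},\delta_t\rangle .
$$

With $q=\beta h_{t-1}\delta_{t-1}+(1-\beta)g_t$, it follows that

$$
e_t\le2\langle q,\delta_t\rangle-\|\delta_t\|^2_{h_t}\le\|q\|^2_{1/h_t}.
$$

Fix a coordinate and drop its index. Put $a=\beta h_{t-1}\delta_{t-1}$, $b=(1-\beta)g_t$ and $\tilde b=(1-\beta)\tilde g_t$. Then

$$
Z:=a^2+2ab+\tilde b^2+2|a||b-\tilde b|\ge(a+\tilde b)^2\ge0,\qquad (a+b)^2\le Z+b^2-\tilde b^2.
$$

Since $rh_t\ge h_{t-1}$,

$$
\frac{(a+b)^2}{rh_t}\le\frac Z{h_{t-1}}+\frac{b^2-\tilde b^2}{rh_t}.
$$

Clipping gives $|g_t-\tilde g_t|=M_t-M_{t-1}$ and $g_t^2-\tilde g_t^2=M_t^2-M_{t-1}^2$. Sum over the coordinates, and use $\|\delta_{t-1}\|^2_{h_{t-1}}\le e_{t-1}$ and $r\le1$. ∎

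**Proof of Lemma 2.** By (3),

$$
\begin{aligned}
\langle m_t,x_t-x\rangle&\le\langle m_t,\delta_t\rangle+\langle h_t\delta_t,x_{t+1}-x\rangle\\
&=\tfrac12\big(e_t+\|x_t-x\|^2_{h_t}-\|x_{t+1}-x\|^2_{h_t}\big).
\end{aligned}
$$

Summation yields

$$
\sum_{t=1}^T\langle m_t,x_t-x\rangle\le A_T(x)+\frac12\sum_{t=1}^Te_t. \tag{10}
$$

Since $|m_T|\le M_T$, we have $\langle m_T,x_{T+1}-x\rangle\le D\mathcal M_T$. By (3) and (5), the same quantity is at most $\langle h_T\delta_T,x_{T+1}-x\rangle\le\sqrt{2A_Te_T}$. Together with $\langle m_t,\delta_t\rangle\le e_t$, these estimates turn (4) into (6).

Next, sum Lemma 1 with $r=1$ and use $\|\delta_t\|_\infty\le D$:

$$
(1-\beta^2)\sum_{t=1}^Te_t\le2\beta(1-\beta)(L_T+D\mathcal M_T)+(1-\beta)^2\sum_{t=1}^TQ_t .
$$

After division by $2(1-\beta)^2$, the left side is $(\tau+\frac12)\sum e_t$. So (6) implies (7).

Finally, let $\varphi_t$ differ from $f_t$ by any constant. By convexity,

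$$
L_T\le\sum_{t=2}^T\big(\varphi_t(x_{t-1})-\varphi_t(x_t)\big)=\varphi_1(x_1)-\varphi_T(x_T)+\sum_{t=1}^{T-1}(\varphi_{t+1}-\varphi_t)(x_t). \tag{11}
$$

Choose $\varphi_t=f_t-f_t(x_T)$. The last sum is at most $V_T$, while $\varphi_T(x_T)=0$ and $\varphi_1(x_1)\le\langle g_1,x_1-x_T\rangle\le D\mathcal M_T$. ∎

### A.1 Proofs for AMSGrad

We repeatedly use $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$ for $0\le a\le b$.

**Lemma 3.** *For AMSGrad,*

$$
\frac12\sum_{t=1}^TQ_t\le\alpha\mathcal G_T+\alpha\chi\mathcal M_T,\qquad \sum_{t=1}^T\|m_t\|^2_{1/h_t}\le2(1-\beta)\kappa\,\alpha\mathcal G_T .
$$

*Proof.* Work in one coordinate. Put $c=\sqrt{\rho^2-1}$ and $\rho_t=\sqrt{1+c^2/t}$. Summing $g_j^2=v_j+c^2(v_j-v_{j-1})$ gives $S_t\le(t+c^2)\hat v_t$. Also $\hat v_t\ge M_t^2/\rho^2$. Hence

$$
h_t\ge\frac{\sqrt{S_t}}{\alpha\rho_t},\qquad h_t\ge\frac{\sqrt t\,M_t}{\alpha\rho}. \tag{12}
$$

In particular $h_t\ge M_t/(\alpha\rho)$, so $\sum_t(M_t^2-M_{t-1}^2)/h_t\le2\alpha\rho M_T$.

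The clipped gradients satisfy

$$
\tilde S_t:=\sum_{j\le t}\tilde g_j^2=S_{t-1}-M_{t-1}^2+\tilde g_t^2\le S_{t-1}. \tag{13}
$$

Put $z_k=\tilde S_{k+1}^{1/2}$ for $0\le k<T$. Then $z_0=0$ and $z_k\le M_T\sqrt k$. By (12) and (13),

$$
\sum_{t=2}^T\frac{\tilde g_t^2}{h_{t-1}}\le2\alpha\sum_{k=1}^{T-1}\rho_k(z_k-z_{k-1})\le2\alpha\sqrt{S_T}+2\alpha M_T\sum_{k\ge1}(\rho_k-1)(\sqrt k-\sqrt{k-1}).
$$

The last step is Abel summation with the nonnegative, nonincreasing weights $\rho_k-1$. The remaining series is at most

$$
\rho-1+\int_1^\infty\Big(\sqrt{1+c^2/u^2}-1\Big)du=c\log(c+\rho)\le\rho\log(2\rho),
$$

where we used the antiderivative $\sqrt{u^2+c^2}-u-c\operatorname{arsinh}(c/u)$. This proves the first claim.

For the second claim, Cauchy–Schwarz gives

$$
m_t^2\le(1-\beta)^2\min\{t,n\}\sum_{j\le t}\beta^{t-j}g_j^2 .
$$

Since $\min\{t,n\}\rho_t\le\kappa$, (12) yields

$$
\sum_{t=1}^T\frac{m_t^2}{h_t}\le\alpha\kappa(1-\beta)^2\sum_{j=1}^T\frac{g_j^2}{\sqrt{S_j}}\sum_{t\ge j}\beta^{t-j}\le2\alpha\kappa(1-\beta)\sqrt{S_T}.\qquad∎
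$$

**Proof of Theorem 1.** Let $x$ minimize $\sum_tf_t$, so that $R(T)\le\sum_t\langle g_t,x_t-x\rangle$. Then (8) follows from (7) and Lemma 3.

For (9), write the last two terms of (4) as $\tau\sum_{t<T}\langle m_t,\delta_t\rangle+\tau\langle m_T,x_T-x\rangle$. The inequalities of Hölder and Young give

$$
\langle m_T,x_T-x\rangle\le\|m_T\|^2_{1/h_T}+\min\{D\mathcal M_T,A_T/2\}.
$$

With (5) and (10), we obtain

$$
R(T)\le A_T+\frac{1+\beta}{2(1-\beta)}\sum_{t=1}^T\|m_t\|^2_{1/h_t}+\tau\min\{D\mathcal M_T,A_T/2\}.
$$

Lemma 3 completes the proof. ∎

### A.2 Proofs for AdamNC and Sadam

**Proof of Theorem 2.** In each coordinate, $h_t\ge M_t/\alpha$, and $h_{t-1}\ge\tilde S_t^{1/2}/\alpha$ by (13). Hence $\sum_tQ_t\le2\alpha\mathcal M_T+2\alpha\mathcal G_T$. Apply (7). ∎

**Proof of Theorem 3.** We have $h_1=(g_1^2+\varepsilon\mathbf 1)/\alpha$, and $h_t-h_{t-1}=g_t^2/\alpha$ for $t\ge2$. Therefore

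$$
A_T(x)\le\frac\mu2\sum_t\|x_t-x\|^2+\frac{\varepsilon dD^2}{2\alpha}.
$$

Strong convexity cancels the sum when we pass from (7) to the regret. By (13) and $(b-a)/b\le\log(b/a)$, each coordinate contributes at most

$$
\alpha\log(1+M_T^2/\varepsilon)+\alpha\log(1+S_T/\varepsilon)
$$

to $\sum_tQ_t$. ∎

### A.3 Proof for random losses

**Proof of Corollary 1.** Use (11) with $\varphi_t=f_t-f_t(x_1)$. The two boundary terms sum to at most $dGD$.

The continuous function $\Delta_t=\mathbb E[\varphi_{t+1}-\varphi_t\mid\mathcal F_{t-1}]$ vanishes at $x_1$, and $x_t$ is $\mathcal F_{t-1}$-measurable. Thus

$$
\mathbb E(\varphi_{t+1}-\varphi_t)(x_t)=\mathbb E\Delta_t(x_t)\le\mathbb E\operatorname{osc}\Delta_t .
$$

This bounds $\mathbb EL_T$, and (8) gives the regret bound. Under exchangeability, $f_t$ and $f_{t+1}$ have the same conditional law given $\mathcal F_{t-1}$, so $\Delta_t=0$. ∎

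### A.4 Proof for a variation budget

In this subsection and the next, we rescale $x,\alpha,g,\varepsilon$ to $x/D,\alpha/D,g/G,\varepsilon/G^2$, so that $G=D=1$. On a cube, the projection acts coordinatewise. Summing copies of a one-dimensional loss over the coordinates multiplies both regret and variation by $d$. It therefore suffices to prove the lower bounds for $d=1$.

**Proof of Theorem 4.**

• *Upper bound.* Let $\alpha\le1$. We have $R(T)\le dT$, $A_T\le d\sqrt T/(2\alpha)$, $\mathcal G_T\le d\sqrt T$ and $\kappa\le\rho n$. Corollary 1 and (9) give, respectively,

$$
R^*\lesssim d\sqrt T/\alpha+nV,\qquad R^*\lesssim d\sqrt T/\alpha+n\alpha d\sqrt T+nd .
$$

If $\alpha\sqrt T\ge1$, the term $nd$ is absorbed. Otherwise $\Psi(\alpha)=dT$. In both cases $R^*\lesssim\Psi(\alpha)$.

For the lower bounds, let $d=1$ and $V\ge1$. Let $\alpha>0$ be arbitrary, and put $\eta=\alpha/\sqrt T$.

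• *The bound $R^*\gtrsim\sqrt T$.* Take $f_t(x)=\zeta_tx$ with independent uniform signs $\zeta_t$. Then $\bar V_T=0$, and $\mathbb ER(T)=\frac12\mathbb E|\sum_t\zeta_t|\gtrsim\sqrt T$ by Khintchine's inequality.

• *The bound $R^*\gtrsim\min\{T,\sqrt T/\alpha\}$.* Take $x_1=0$, $f_t=0$ for $t\le T/2$, and $f_t(x)=-x$ afterwards. The variation is at most $1$. By (12), each step in the second phase has length at most $\sqrt2\rho\eta$. So $x_t\le\frac12$ in at least $\min\{T/2,1/(2\sqrt2\rho\eta)\}$ rounds of that phase. Compare with $x=1$.

• *The bound $R^*\gtrsim\min\{T,nV,n\alpha\sqrt T\}$ for $n\ge40$.*

Suppose first that $\eta>n/4$. Take $f_t(x)=|x-\frac12|$ with $g_t\in\{\pm1\}$. Since $|m_t-\beta m_{t-1}|=1/n$, one of $|m_{t-1}|,|m_t|$ is at least $1/(2n)$. The corresponding step, before projection, has length at least $\eta/(2n)>1/8$. Hence one of $x_{t-1},x_t,x_{t+1}$ has loss at least $1/16$, and $R(T)\gtrsim T$.

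Now suppose that $\eta\le n/4$. Set

$$
k=\Big\lfloor\min\big\{n/20,\sqrt{n/\eta}\big\}\Big\rfloor\ge2,\qquad a=\frac{\eta k^2}{20n}.
$$

Then $a\le1/20$ and $a\gtrsim\min\{1,n\eta\}$. Let $N$ be the largest multiple of $k$ not exceeding $\min\{T/2,nV/(4a)\}$. This minimum is at least $k$, so $N$ is at least half of it.

*The trajectory.* Put

$$
\omega=\frac\pi k,\qquad \nu=4\sin^2\frac\omega2,\qquad y_j=-a\,\frac{\cos((j+\frac12)\omega)}{\cos(\omega/2)},\qquad u_j=y_{j-1}-y_j .
$$

Then $y_0=-a$, $u_0=0$, $u_{j+1}=u_j+\nu y_j$, and

$$
\frac8{k^2}\le\nu\le\frac{10}{k^2},\qquad |y_j|\le a,\qquad |u_j|\le2a\tan\frac\omega2\le\frac{4a}k,\qquad \sum_{j=0}^{N-1}y_j^2\ge\frac{a^2N}2. \tag{14}
$$

The bound on $y_j$ holds because $(j+\frac12)\omega$ is at distance at least $\omega/2$ from $\pi\mathbb Z$. The last bound holds because $\cos((2j+1)\omega)$ sums to zero over $k$ consecutive indices.

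*The losses.* We use

$$
f_t(x)=\psi_t(\min\{x,2a\}-a)+\max\{x-2a,0\},\qquad \psi_t(y)=\tfrac12\lambda_ty^2+b_ty .
$$

If $\lambda_t\ge0$ and $\lambda_ta+|b_t|\le1$, then $f_t$ is convex and $1$-Lipschitz. For $x_t\in[0,2a]$ we select the subgradient $g_t=\psi_t'(x_t-a)$. Moreover,

$$
\operatorname{osc}(f_{t+1}-f_t)\le\tfrac12a^2|\lambda_{t+1}-\lambda_t|+2a|b_{t+1}-b_t|. \tag{15}
$$

Start at $x_1=0$. For $t\le T-N$, let $\lambda_t=0$, with $b_1=1$, $b_2=-\beta$ and $b_t=0$ otherwise. The iterate stays at $0$, and $m_t=0$ for $2\le t\le T-N$.

Put $s=\hat v_2^{1/2}\in[1/\rho,1]$. As long as the later gradients satisfy $|g_t|\le s$, we have $h_t=s\sqrt t/\alpha$. Using these values of $h_t$, define for $t=T-N+1+j$ and $0\le j<N$

$$
\lambda_t=n\nu h_t,\qquad b_t=\theta_tu_j,\qquad \theta_t=n(h_t-\beta h_{t-1})=h_t+\tau(h_t-h_{t-1}).
$$

In these rounds $h_T/\sqrt2\le h_t\le h_T$ and $h_t-h_{t-1}\le h_T/T$. Since $\tau\le T$, the sequence $\theta_t$ is a sum of two monotone sequences with values in $[0,h_T]$. Its size and its total variation are therefore at most $2h_T$. From $h_Ta=sk^2/(20n)$ and (14),

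$$
s/4\le\lambda_ta\le s/2,\qquad |b_t|\le8h_Ta/k\le s/50. \tag{16}
$$

We claim that $x_t=a+y_j$ and $m_{t-1}=h_{t-1}u_j$. This holds for $j=0$. If it holds for $j$, then $g_t=\lambda_ty_j+b_t$ satisfies $|g_t|\le s$, so $h_t$ has the stated value. Furthermore,

$$
m_t=\beta h_{t-1}u_j+\nu h_ty_j+(h_t-\beta h_{t-1})u_j=h_tu_{j+1}.
$$

Hence $x_{t+1}=a+y_{j+1}\in[0,2a]$, which proves the claim.

*Variation.* The first two changes of the loss cost at most $6a$. The increments of $\lambda_t$, including its initial jump, cost at most $a^2\lambda_T/2\le a/4$. In the last phase $b_t$ starts at zero, and its total variation is at most

$$
2h_T\nu aN+8h_Ta/k\le N/n+1/50 .
$$

By (15), $V_T\le7a+2aN/n\le7/20+V/2\le V$.

*Regret.* Compare with $x=a$. The rounds up to $T-N$ contribute $-(1-\beta)a\ge-1$. By (14) and (16), the remaining rounds contribute at least

$$
saN\Big(\frac1{16}-\frac1{50}\Big)\gtrsim\min\{aT,nV\}\gtrsim\min\{T,n\alpha\sqrt T,nV\}.
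$$

The additive $-1$ is absorbed because $R^*\gtrsim\sqrt T$.

• *Final bounds.* The three lower bounds give $R^*(\alpha,V)\gtrsim\Psi(\min\{\alpha,1\})$ for every $\alpha>0$. When $n<40$, the first two already suffice. For $\alpha\le1$,

$$
\Psi(\alpha)\ge\min\{d\sqrt T+nV,\ d\sqrt{nT}\},
$$

by the AM–GM inequality and $n\le T$. One of the choices $\alpha=1$ and $\alpha=n^{-1/2}$ attains this order. ∎

### A.5 Proof for i.i.d. losses

**Proof of Theorem 5.** Here $G=D=\alpha=1$, and $C$ denotes constants depending only on $\beta_2$. The random signs of Section A.4 give the lower bound $d\sqrt T$, and Corollary 1 matches it when $n$ is bounded. We may thus assume that $n$ exceeds a sufficiently large constant. Put $t_0=\lceil n^{2/3}\rceil$ and $N=\lfloor n\rfloor\le T$.

Let $F=\mathbb Ef_1$, and define

$$
U_t=\frac{\mathbb EF(x_t)-\min F}d,\qquad K_t=\frac{\tau\,\mathbb Ee_t}{2d},\qquad W_t=U_t+K_t,\qquad J_t=\sum_{j\le t}W_j .
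$$

All four are nonnegative, and

$$
tW_t-J_t=\sum_{j=2}^t(j-1)(W_j-W_{j-1}). \tag{17}
$$

• *Upper bound.* On the cube, (12) gives $|\delta_{t,i}|\le|m_{t,i}|/h_{t,i}\le\rho/\sqrt t$ and $Q_t\le Cd/\sqrt t$. Convexity and independence give $\mathbb E\langle g_t,\delta_{t-1}\rangle\le d(U_{t-1}-U_t)$.

Apply Lemma 1 with $r=\sqrt{1-1/t}$, multiply by $\tau/(2d\beta^2)$, and take expectations. Since $1/(\beta^2r)\ge1+\frac1{2t}+\frac2n$, we obtain for $t\ge2$

$$
W_t-W_{t-1}\le-\Big(\frac1{2t}+\frac2n\Big)K_t+\frac C{\sqrt t}\Big(p_t+\frac1n\Big), \tag{18}
$$

where $p_t=\mathbb E\|M_t-M_{t-1}\|_1/d$ and $\sum_tp_t\le1$. Also, (6) and Jensen's inequality give

$$
\sum_{j\le t}U_j\le\frac{\mathbb ER(t)}d\le\Big(2+\frac1\tau\Big)\sum_{j\le t}K_j+\sqrt t+\sqrt{2n\sqrt t\,K_t}. \tag{19}
$$

Consider $t\le N$. Since $W_1\le C$, (18) implies $W_t\le C$. Then (17), (18) and (19) yield

$$
tW_t\le J_t-\frac12\sum_{j\le t}K_j+C\sqrt t,\qquad J_t\le3\sum_{j\le t}K_j+C\sqrt n\,t^{1/4}.
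$$

Combining these,

$$
tW_t\le\tfrac56J_t+C\sqrt n\,t^{1/4}. \tag{20}
$$

Since $W_t=J_t-J_{t-1}$ and $(1-1/t)^{5/6}\le1-\frac5{6t}$, it follows for $t\ge2$ that

$$
t^{-5/6}J_t\le(t-1)^{-5/6}J_{t-1}+C\sqrt n\,t^{-19/12}.
$$

Sum over $t_0<t\le N$ and use $J_{t_0}\le Ct_0$:

$$
J_N\le CN^{5/6}\big(t_0^{1/6}+\sqrt n\,t_0^{-7/12}\big)\le Cn^{17/18}.
$$

By (20), also $nW_N\le Cn^{17/18}$. Summing (18) over the remaining rounds gives

$$
nW_T+2\sum_{N<t\le T}K_t\le nW_N+C\sqrt n+C\sqrt T .
$$

Hence $nK_T+\sum_{t\le T}K_t\le C(n^{17/18}+\sqrt T)$. Insert this in (19) at $t=T$, using $\sqrt{2n\sqrt TK_T}\le\sqrt T+nK_T$. This proves the upper bound.

• *Lower bound.* Let $d=1$, $x_1=\frac34$, and $f_t(x)=|x-\frac12|$ for all $t$. Put $y_t=x_t-\frac12$. Select $g_t=1$ if $y_t\ge0$, and $g_t=-1$ otherwise. Then $\hat v_t=\max\{\varepsilon,1-\beta_2^t\}$, so $\sqrt t/\rho\le h_t\le\sqrt t$.

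*Energy identity.* First consider the recursion without projection. Then $U_t=|y_t|$ and $K_t=\tau m_t^2/(2h_t)$. Square the update of $m_t$ and multiply by $\tau/(2\beta^2h_{t-1})$. For $t\ge2$, this gives

$$
W_t-W_{t-1}=-\sigma_tK_t-B_t+\frac1{2\tau h_{t-1}}, \tag{21}
$$

where

$$
B_t=|y_{t-1}|-g_ty_{t-1}\ge0,\qquad 0\le\sigma_t:=\frac{h_t}{\beta^2h_{t-1}}-1\le\frac1{2t}+\frac C{t^2}+\frac Cn .
$$

The last estimate uses $\hat v_t/\hat v_{t-1}\le1+\beta_2^{t-1}$. By (21), $W_t\le\frac14+C/\sqrt n<\frac12$ for $t\le N+1$. So the projection is inactive in the first $N$ rounds, and this recursion coincides with AMSGrad there. From now on, $t\le N$.

*Sign changes.* We have $B_j=0$ unless $g_j\ne g_{j-1}$, in which case $B_j\le2|m_{j-1}|/h_{j-1}$. At successive sign changes, the values $m_{j-1}$ alternate in sign. The sum of their magnitudes is therefore at most $\sum_{j\le t}|m_j-m_{j-1}|\le2t/n\le2$. Consequently $\sum_{j=2}^tjB_j\le C\sqrt t$. Now (17) and (21) give

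$$
tW_t\ge J_t-\frac12\sum_{j\le t}K_j-\frac{Ct}nJ_t-C\sqrt t. \tag{22}
$$

*The kinetic share.* Apply the identity (4) with $x=\frac12$. Since $m_jy_j\ge\frac12h_j(y_j^2-y_{j+1}^2)$ and $h_j$ is nondecreasing, $\sum_{j\le t}m_jy_j\ge-\sqrt t$. Also $\tau m_j\delta_j=2K_j$ and $\tau|m_t|=\sqrt{2\tau h_tK_t}$. Hence

$$
\sum_{j\le t}U_j\ge2\sum_{j\le t}K_j-\sqrt t-\sqrt{2n\sqrt t\,W_t}. \tag{23}
$$

Together, (22) and (23) imply

$$
tW_t\ge\frac56J_t-C\Big(\frac tnJ_t+\sqrt t+\sqrt{n\sqrt t\,W_t}\Big). \tag{24}
$$

*Growth of $J_t$.* Since $|m_j|\le j/n$, we have $|y_t-y_1|\le\rho t^{3/2}/n$. So $U_t\ge\frac18$ for $t\le(n/(8\rho))^{2/3}$, and $J_{t_0}\gtrsim t_0$. For $t_0<t\le N$, we claim that

$$
\log\frac{J_t}{J_{t-1}}\ge\frac{W_t}{J_t}\ge\frac5{6t}-C\Big(\frac1n+\frac1{t_0\sqrt t}+\frac{t_0^{1/4}}{t^{5/4}}\Big).
$$

The first inequality is $-\log(1-z)\ge z$. The second is immediate if $W_t\ge J_t/t$. Otherwise, bound $W_t$ by $J_t/t$ under the square root in (24), divide by $tJ_t$, and use $J_t\gtrsim t_0$ and $n\le t_0^{3/2}$.

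Each of the three error terms has a bounded sum over $t_0<t\le N$. Therefore

$$
J_N\gtrsim t_0(N/t_0)^{5/6}\gtrsim n^{17/18}.
$$

Finally, (23) gives $3\sum_{j\le N}U_j\ge2J_N-Cn^{3/4}$. Every later round has nonnegative regret against $x=\frac12$, so $R(T)\gtrsim n^{17/18}$. ∎
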